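# When Does Zero Smoothing Bias Force Zero Bandwidth in Varying-Coefficient Models?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The theory of cross-validation for the local constant varying coefficient estimator assumes that the smoothing bias vanishes only when the smoothing parameters of the relevant covariates do. We ask when this follows, for the untrimmed bias, from the fact that the coefficients vary. With one regressor it always does. With several, smoothing can leave a nonconstant coefficient function exactly unchanged. For a single quantitative covariate, the Laplace kernel excludes this under every design. A continuous log-concave kernel $e^{-\psi}$ can exclude it only if $\dot\psi(v)=a+O(e^{-av})$ for some $a>0$, and the exponent is sharp. With two or more covariates, none of the usual product kernels excludes it. For two binary covariates we find the exact set of smoothing parameters at which it can occur. Finally, for one quantitative covariate and a compactly supported kernel, we show under regularity conditions that cross-validation, with no upper bound on the bandwidth, locates a positive bias-free bandwidth whenever one exists. The integrated squared error is then $O_p(\log n/n)$.

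**Keywords:** Varying coefficients, categorical covariates, cross-validation, matrix-weighted averages, Laplace kernel.

## 1 Introduction

Kernel methods descended from Aitchison & Aitken (1976) smooth qualitative and quantitative covariates together. Hall, Li & Racine (2007) showed that cross-validation then sorts the covariates: the smoothing parameters of relevant covariates tend to zero, and those of irrelevant covariates tend to their upper limits. Li & Racine (2007) carried this result over to varying coefficient models, and Li, Ouyang & Racine (2013) treated purely qualitative covariates. Selected bandwidths are accordingly read as evidence about relevance; see Parmeter, Zheng & McCann (2009).

The first half of this sorting rests on an assumption. Following Hall et al. (2007), Li & Racine (2007, condition (15)) require the integrated squared bias to vanish only when all relevant smoothing parameters are zero. In ordinary regression this amounts to the maximum principle, since a function equal to its own local average everywhere is constant. A varying coefficient estimator, however, averages with matrix weights, and such averages can leave the convex hull of the points averaged (Chamberlain & Leamer (1976)). Can a nonconstant coefficient function equal its own local average?

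We know of no earlier treatment of this question. The closest results concern matrix-weighted consensus on connected graphs. There, positive definite weights admit only constant equilibria if they are attached symmetrically to edges (Trinh & Ahn (2017)) or to the vertex doing the averaging (Tran, Trinh & Ahn (2020)). In regression the weight belongs to the point being averaged, and the answer turns out to depend on the number of covariates and on the tail of the kernel.

Section 2 formulates the problem. Section 3 contains the main results, and Section 4 derives their consequence for cross-validation. Section 5 gives a numerical example and Section 6 summarizes. Proofs are collected in the appendix.

## 2 Kernel Smoothing of Varying Coefficients

Let
$$Y_i=X_i'\beta(Z_i)+u_i,\qquad E(u_i\mid X_i,Z_i)=0 .$$
We call the $p$ components of $X$ *regressors* and the $d$ components of $Z$ *covariates*. The support of $Z$ is $\mathcal S=\mathcal S_1\times\dots\times\mathcal S_d$. Each factor is a compact interval (a quantitative covariate) or a finite set with at least two points (a qualitative covariate). Integrals over $\mathcal S$ include sums over the finite factors, and $\beta$ is continuous. A prime denotes transposition and a dot denotes differentiation.

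Throughout, $w$ is a continuous symmetric density with $w(0)>0$. For $\gamma=(h,\lambda)$, with each $\lambda_s\in[0,1]$, put
$$K_\gamma(z,t)=\prod_{s\text{ quantitative}}w\Big(\frac{z_s-t_s}{h_s}\Big)\prod_{s\text{ qualitative}}\lambda_s^{\mathbf 1(z_s\ne t_s)} .$$
The estimator of Li & Racine (2007) is
$$\hat\beta(z)=\Big[\sum_iX_iX_i'K_\gamma(z,Z_i)\Big]^{-1}\sum_iX_iY_iK_\gamma(z,Z_i).$$

Let $f$ be the density of $Z$. The *design* is the function $m(z)=f(z)E(XX'\mid Z=z)$, which we require to be continuous and positive definite. Up to a constant factor, every such function arises from bounded regressors that include an intercept. Indeed, take $f\propto m_{11}$ and apply the lower Cholesky factor of $m(Z)/m_{11}(Z)$ to $(1,\xi')'$, where $\xi$ is bounded, independent of $Z$, and has mean zero and identity covariance.

At fixed $\gamma$ the population counterpart of $\hat\beta$ is
$$T_\gamma\beta(z)=A(z)^{-1}\int K_\gamma(z,t)m(t)\beta(t)\,dt,\qquad A(z)=\int K_\gamma(z,t)m(t)\,dt ,$$
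where $h_s=0$ means that covariate $s$ is held fixed. The integrated squared bias is
$$B(\gamma)=\int(T_\gamma\beta-\beta)'\,m\,(T_\gamma\beta-\beta)\,dz .$$
We say that $\beta$ is *reproduced* at $\gamma$ if $B(\gamma)=0$, or equivalently if
$$\int K_\gamma(z,t)\,m(t)\{\beta(t)-\beta(z)\}\,dt=0\quad\text{for all }z\in\mathcal S. \tag{1}$$
The condition under study is
$$B(\gamma)=0\quad\text{only if}\quad\gamma=0. \tag{2}$$

This is condition (15) of Li & Racine (2007) without a trimming weight. Our counterexamples have identically zero bias, so they apply under every weight. The positive results concern the untrimmed criterion. Trimming the boundary would allow trivial failures, such as a linear $\beta$ under a constant design.

Clearly (2) requires $\beta$ to depend on every covariate. In two elementary cases nothing more is needed.

**Proposition 2.1.** *Let $\beta$ depend on every covariate. Then (2) holds if (a) $P'm(z)P$ is diagonal for all $z$ and some fixed invertible $P$, or if (b) $Z$ is a single qualitative covariate.*

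Case (a) includes $p=1$, regressors independent of $Z$, and an intercept with one binary treatment.

## 3 Reproduction Under General Designs

We begin with one quantitative covariate. Write $\psi=-\log w$ where $w>0$.

**Theorem 3.1.** *Let $\mathcal S$ be an interval.*

*(i) Suppose that $w>0$, that $\psi$ is locally absolutely continuous, and that for some $a>0$ and $\delta\in(0,1]$,*
$$|\dot\psi(v)-a|\le \frac{a\delta^2}{20}\,e^{-(1+\delta)av}\quad\text{for almost all }v>0. \tag{3}$$
*Then for every $p$, every design and every $h>0$, only constants are reproduced.*

*(ii) Suppose that $w$ is log-concave, or that $w$ is positive on some $(-R,R)$ and zero elsewhere. Unless $w>0$ everywhere and*
$$\dot\psi(v)=a+O(e^{-av})\quad\text{as }v\to\infty,\text{ for some }a>0, \tag{4}$$
*there is a $C^\infty$ design with $p=2$ under which a nonconstant $\beta$ is reproduced at some $h\in(0,\infty)$. Among designs symmetric about the midpoint of $\mathcal S$, those with this property contain a nonempty open set in the supremum norm.*

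Part (i) covers the Laplace kernel $w(v)=e^{-|v|}/2$. Part (ii) covers the Gaussian, Epanechnikov, triangular, biweight and triweight kernels.

The exponents in (3) and (4) match. Consider the log-concave family $\dot\psi(v)=1-\varepsilon e^{-\theta v}$, $v>0$. If $0<\theta<1$, reproduction occurs however small $\varepsilon>0$ is. If $\theta>1$, it is impossible for small $\varepsilon$.

The mechanism is as follows. Take two neighbouring cells with moment matrices $P$ and $Q$. Suppose that a distant region, where $\beta=0$, pulls on them weakly with matrix weights $B_0$ and $B_1$. To first order, their nearly common coefficient $x$ is in equilibrium when
$$(Q^{-1}B_0+P^{-1}B_1)x=0 .$$
If $B_0$ and $B_1$ are proportional, this forces $x=0$, and the memoryless Laplace kernel makes them proportional. Otherwise the matrix can be singular, although all four of its ingredients are positive definite. A second covariate breaks the proportionality for every kernel.

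**Theorem 3.2.** *Let $d\ge2$ and suppose that $Z_1$ is not binary. For every $w$ there are a $C^\infty$ design with $p=2$ and a $\beta$ depending on every covariate for which (2) fails. The failure occurs with both $Z_1$ and $Z_2$ smoothed. If $Z_2$ is qualitative, its smoothing parameter can be any prescribed number in $(0,1)$.*

For two binary covariates there is an exact answer.

**Theorem 3.3.** *Let $Z$ consist of two binary covariates, with $1\ge\lambda_1\ge\lambda_2>0$. A nonconstant $\beta$ is reproduced at $(\lambda_1,\lambda_2)$, for some $p$ and some design, if and only if*
$$\big(\sqrt{\lambda_1}-\sqrt{\lambda_2}\big)\big(1-\sqrt{\lambda_1}\big)\big(1+\sqrt{\lambda_2}\big)>4\sqrt{\lambda_1\lambda_2}. \tag{5}$$
*When (5) holds, one can take $p=3$ and a $\beta$ depending on both covariates.*

Further covariates can be appended to any counterexample. Let the design not depend on them, set their smoothing parameters to zero, and add to $\beta$ a function of them alone that depends on each. Hence, whenever $d\ge2$, dependence of $\beta$ on all covariates does not imply (2).

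These failures are exceptional as regards $\beta$. For a given design and positive smoothing parameters, $T_\gamma$ is compact, so the reproduced functions form a finite-dimensional space.

## 4 Asymptotic Behavior of Cross-Validation

For one quantitative covariate, (2) is exactly what decides whether the selected bandwidth vanishes. We assume the following.

> $\mathcal S=[0,1]$ and the data are i.i.d. The vector $X$ is bounded and has first component one. The error $u$ is independent of $(X,Z)$ and sub-Gaussian, with mean zero and variance $\sigma^2>0$. The design is $C^1$, and $\beta$ is nonconstant with a Lipschitz derivative. The kernel $w$ is Lipschitz and compactly supported. (6)

Fix $\epsilon_0\in(0,1)$, and let $\hat h$ minimize the leave-one-out criterion
$$CV(h)=\sum_i\{Y_i-X_i'\hat\beta_{-i}(Z_i)\}^2\quad\text{over }h\in[n^{\epsilon_0-1},\infty].$$
The lower limit is that of Li & Racine (2007). We omit their upper limit, which with one covariate would itself force $\hat h\to0$. Put $\mathcal H=\{h\in(0,\infty]:B(h)=0\}$.

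**Theorem 4.1.** *Assume (6). If $\mathcal H$ is empty, then $\hat h\to0$ in probability. Otherwise $\mathcal H$ is a compact subset of $(0,\infty)$, the distance from $\hat h$ to $\mathcal H$ tends to zero in probability, and the estimator with bandwidth $\hat h$ satisfies*
$$\int_0^1|\hat\beta(z)-\beta(z)|^2dz=O_p(\log n/n).$$
*The second case occurs, with $p=2$ and a $C^\infty$ design, for every Lipschitz $w$ that is positive on some $(-R,R)$ and zero elsewhere.*

Cross-validation therefore has a third possible outcome. A relevant covariate can keep a bandwidth bounded away from zero and infinity, while its effect is estimated at nearly the parametric rate.

## 5 An Illustration

Code two binary covariates as $z_1,z_2=\pm1$, and let the four cells be equally likely. Let $\beta(z)=(z_1,z_2,z_1z_2)'$ and
$$E(XX'\mid Z=z)=\tfrac1{108}\operatorname{diag}\{\beta(z)\}\,M\operatorname{diag}\{\beta(z)\},\qquad
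M=\begin{pmatrix}108&1342&-97\\1342&91008&-343\\-97&-343&99\end{pmatrix}.$$
The leading minors of $M$ are $108$, $8{,}027{,}900$ and $15{,}061{,}100$, so this is a design. At $(\lambda_1,\lambda_2)=(0.1,0.001)$, equation (1) reduces in every cell to
$$1001M_{11}=9M_{12}-990M_{13},\qquad 11M_{22}=999M_{12}+990M_{23},\qquad 1010M_{33}=-999M_{13}-9M_{23}.$$
All three equations hold. Each cell borrows from three others whose coefficients differ from its own, and the population smoothing bias is exactly zero.

## 6 Summary

Condition (2) follows from variation of the coefficients when there is one regressor, a single qualitative covariate, or a single quantitative covariate smoothed with the Laplace kernel. It does not follow for log-concave kernels that violate (4), or for product kernels in two or more covariates. We have not settled kernels outside both parts of Theorem 3.1. These include the logistic kernel, which lies exactly at the critical exponent. Nor have we determined whether two regressors suffice in Theorem 3.3.

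## A Proofs

### A.1 Preliminaries

1. Constant factors in the kernel cancel, so we take $w(0)=1$. The letters $c$ and $C$ denote positive constants.

2. For $|q|\le1/2$ and $\rho\ge1$, put
$$Q=\begin{pmatrix}1&q\\q&1\end{pmatrix},\qquad N=\begin{pmatrix}1&1/2\\1/2&1\end{pmatrix},\qquad D=\begin{pmatrix}1/\rho&0\\0&\rho\end{pmatrix}.$$
A matrix function $\Phi=\phi(N)$ has equal diagonal entries $\phi_0$ and off-diagonal entries $\phi_1=\{\phi(3/2)-\phi(1/2)\}/2$. Hence
$$\det(Q+D\Phi D^{-1})=(1+\phi_0)^2-q^2-\phi_1^2-q\phi_1(\rho^2+\rho^{-2}). \tag{A.1}$$

3. Let $\iota$ act on the first covariate, by reflection about the midpoint or by exchanging two levels. "Even" and "odd" refer to $\iota$. Let $\mathcal X$ be the space of odd continuous functions $\mathcal S\to\mathbb R^2$ with the supremum norm. In the definition of $T_\gamma$ we may replace $m(t)dt$ by an even, finite, positive semidefinite matrix measure. We call the measure *admissible* if $A(z)$ is positive definite for all $z$. The resulting operator $T_m$ maps $\mathcal X$ into itself.

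4. Let $m_q$, $|q|\le1/2$, be admissible measures on a fixed finite set, with masses continuous in $q$. For odd $\beta$, equation (1) at the atoms is a square linear system, with one vector unknown for each pair of atoms exchanged by $\iota$. We call $(m_q)$ *sign-changing* if the determinant of this system has strictly opposite signs at $q=\pm1/2$.

5. For a compact linear operator $T$ with no nonzero fixed point, put $\operatorname{ind}T=(-1)^k$, where $k$ is the total algebraic multiplicity of its real eigenvalues greater than one. We use the Leray–Schauder theorem in the following form (Deimling (1985, §8)). Suppose that $(\theta,\beta)\mapsto T_\theta\beta$, $\theta\in[0,1]$, is continuous, is linear in $\beta$, and maps bounded sets to relatively compact sets. If no $T_\theta$ has a nonzero fixed point, then $\operatorname{ind}T_0=\operatorname{ind}T_1$.

### A.2 Proofs of the main results

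**Proof of Proposition 2.1.** In case (a), each coordinate $b$ of $P^{-1}\beta$ satisfies (1) with a positive scalar design $m_0$. Fix the unsmoothed covariates, multiply by $m_0(z)b(z)$, integrate and symmetrize. This gives the classical identity
$$\iint K_\gamma(z,t)m_0(z)m_0(t)\{b(t)-b(z)\}^2\,dz\,dt=0 .$$
So $b$ does not depend on any smoothed covariate.

In case (b), the term $t=z$ in (1) vanishes. For $\lambda>0$, (1) therefore says that $\beta(z)=\{\sum_t m(t)\}^{-1}\sum_t m(t)\beta(t)$ for every $z$. □

**Proof of Theorem 3.1(i).** Rescale so that $a=h=1$, and put $\varepsilon=\delta^2/20$. The kernel is Lipschitz, so a reproduced $\beta=T_\gamma\beta$ is Lipschitz. Differentiate (1) and subtract (1) itself. For almost every $z$,
$$A(z)\dot\beta(z)=\int(\dot w-w)(z-t)\,m(t)\int_z^t\dot\beta(s)\,ds\,dt. \tag{A.2}$$
By (3),
$$|(\dot w-w)(z-t)|\le\begin{cases}(2+\varepsilon)\,w(z-t),&t<z,\\ \varepsilon e^{-(1+\delta)(t-z)}\,w(z-t),&t>z.\end{cases}$$
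For $s$ between $z$ and $t$, (3) also gives $w(z-t)\le e^{\varepsilon-|z-s|}w(s-t)$. Therefore
$$w(z-t)\le e^{(\varepsilon-|z-s|)/2}\{w(z-t)w(s-t)\}^{1/2}.$$

Let $g(z)=\{\dot\beta(z)'A(z)\dot\beta(z)\}^{1/2}$. By the Cauchy–Schwarz inequality,
$$\int\{w(z-t)w(s-t)\}^{1/2}\,|\dot\beta(z)'m(t)\dot\beta(s)|\,dt\le g(z)g(s).$$
Multiply (A.2) by $\dot\beta(z)'$ and interchange the integrals. With $s$ ranging over $\mathcal S$, we obtain
$$g(z)\le e^{\varepsilon/2}\Big[(2+\varepsilon)\int_{s<z}e^{-(z-s)/2}g(s)\,ds+\varepsilon\int_{s>z}e^{-(3/2+\delta)(s-z)}g(s)\,ds\Big].$$

The number $G=\operatorname{ess\,sup}_{\mathcal S}\,g(z)e^{-(3+\delta)z/2}$ is finite, and the last display yields
$$G\le e^{\varepsilon/2}\Big[\frac{2+\varepsilon}{2+\delta/2}+\frac{2\varepsilon}{\delta}\Big]G\le e^{0.025\delta}(1-0.08\delta)\,G.$$
The factor on the right is less than one. Hence $G=0$ and $\beta$ is constant. □

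**Proof of Theorem 3.1(ii).** By Lemmas A.2 and A.3 below, there is a sign-changing family at $h=1$ on some interval centered at zero. An affine change of variable maps this interval to $\mathcal S$ and only rescales $h$, so we work on the former.

By Lemma A.1(b), the even designs with index $-1$ at $h=1$ form an open set that contains a $C^\infty$ design. Take any design in this set, and let $1/h$ decrease from one to zero. The resulting operators satisfy the continuity and compactness requirements of item 5. At $1/h=0$ the operator is zero on $\mathcal X$, because $\int m\beta=0$ for odd $\beta$, so its index is $+1$. Hence some $h\in(1,\infty)$ has a nonzero odd fixed point, and such a function is nonconstant. □

**Proof of Theorem 3.2.** By the remark after Theorem 3.3, we may take $d=2$. We first choose six points.

Choose three points $-L,0,L$ of $\mathcal S_1$ such that $\iota$ exchanges $\pm L$. Let $\kappa>0$ be the kernel weight between $0$ and $\pm L$, and let $\nu$ be the weight between $L$ and $-L$. We can make $\nu$ arbitrarily small:

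- If $Z_1$ is qualitative, then $\kappa=\nu=\lambda_1$.
- If $Z_1$ is quantitative, choose $h_1$ so that, in units of $h_1$, $\mathcal S_1=[-L,L]$. If $w$ has a first positive zero, let $2L$ be that zero. Otherwise integrability of $w$ gives values of $L$ with $w(2L)$ arbitrarily small.

Next choose two points of $\mathcal S_2$, labelled $0$ and $1$, with kernel weight $\lambda\in(0,1)$ between them. If $Z_2$ is quantitative, take the endpoints, and choose $h_2$ so that their distance in units of $h_2$ is the first point at which $w=1/2$. In all cases $K_\gamma\{z,(0,0)\}>0$ throughout $\mathcal S$.

For small $s>0$, arrange that $\nu\le s^2$. Place the masses
$$I\text{ at }(\pm L,0),\qquad Q\text{ at }(\pm L,1),\qquad (s/\kappa)D^2\text{ at }(0,0),\qquad (s/\kappa)DND\text{ at }(0,1).$$
This measure is admissible. With $x=\beta(L,0)$ and $y=\beta(L,1)$, the system of item 4 is
$$\begin{aligned}\lambda Q(y-x)&=sD(I+\lambda N)Dx+\nu\{2x+\lambda Q(x+y)\},\\ \lambda(x-y)&=sD(\lambda I+N)Dy+\nu\{2Qy+\lambda(x+y)\}.\end{aligned} \tag{A.3}$$

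Add $Q$ times the second equation to the first, and divide the result by $s$. As $s\to0$, the system tends to
$$D(I+\lambda N)Dx+QD(\lambda I+N)Dy=0,\qquad \lambda(x-y)=0.$$
Its determinant is a nonzero multiple, independent of $q$, of (A.1) with $\phi(v)=(1+\lambda v)/(\lambda+v)$. This $\phi$ is injective, so $\phi_1\ne0$. The family is therefore sign-changing if we take $\rho$ large and then $s$ small.

A nonzero solution of (A.3) has $x\neq y$. Otherwise the first equation would say that a positive definite matrix annihilates $x$. Lemma A.1(a) thus supplies a $C^\infty$ design and a reproduced odd $\beta$ with $\beta(L,0)\ne\beta(L,1)$. This $\beta$ depends on both covariates. □

**Proof of Theorem 3.3.** Identify $\mathcal S$ with the group $\mathbb Z_2^2$. Its nonzero elements $g_1,g_2,g_3$ carry the weights $k_1=\lambda_1\ge k_2=\lambda_2\ge k_3=\lambda_1\lambda_2$. Put
$$e_j(t)=\beta(t)-\beta(t+g_j),\qquad G_{jl}(t)=e_j(t)'m(t)e_l(t).$$
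The left side of (1) is $r(z)=\sum_jk_j\,m(z+g_j)e_j(z+g_j)$.

Let $\{i,j,l\}=\{1,2,3\}$. At $t=z+g_j$ we have $\beta(z+g_i)-\beta(z)=e_j(t)-e_l(t)$. Hence
$$\{\beta(z+g_i)-\beta(z)\}'r(z)=\sum_{b=1}^3k_bG_{bb}(z+g_b)-k_jG_{jl}(z+g_j)-k_lG_{jl}(z+g_l). \tag{A.4}$$

Suppose that a nonconstant $\beta$ is reproduced. Put $G=\sum_tG(t)$ and $S=\sum_jk_jG_{jj}>0$. Summing (A.4) over $z$ gives $(k_j+k_l)G_{jl}=S$ for $j\neq l$. Thus the matrix with entries $\Gamma_{jl}=\sqrt{k_jk_l}\,G_{jl}/S$ is positive semidefinite and satisfies
$$\operatorname{tr}\Gamma=1,\qquad \Gamma_{jl}=\frac{\sqrt{k_jk_l}}{k_j+k_l}=:\frac1{2c_{jl}}\quad(j\ne l). \tag{A.5}$$

Conversely, suppose that a positive definite $\Gamma$ satisfies (A.5). Let the four values of $\beta$ be affinely independent in $\mathbb R^3$. Define $m(t)$ by $G_{jl}(t)=\Gamma_{jl}/\sqrt{k_jk_l}$ for every $t$. Then (A.4) shows that $r(z)$ is orthogonal to a basis, so $\beta$ is reproduced.

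It remains to decide when (A.5) is feasible. This is a small instance of minimum trace factor analysis (see Shapiro (1982)), which we solve directly. With $\alpha_1=\frac12\log(k_1/k_2)$ and $\alpha_2=\frac12\log(k_2/k_3)$,
$$c_{12}=\cosh\alpha_1,\qquad c_{23}=\cosh\alpha_2,\qquad c_{13}=\cosh(\alpha_1+\alpha_2).$$
Put $\Delta=c_{13}-c_{12}-c_{23}$. Then
$$\Delta+1=4\sinh\frac{\alpha_1}2\sinh\frac{\alpha_2}2\cosh\frac{\alpha_1+\alpha_2}2=\frac{(\sqrt{\lambda_1}-\sqrt{\lambda_2})(1-\sqrt{\lambda_1})(1+\sqrt{\lambda_2})}{2\sqrt{\lambda_1\lambda_2}} .$$
So $\Delta\ge-1$, and (5) says that $\Delta>1$. Let $v=(1,-1,1)'$. The identity $c_{12}^2+c_{23}^2+c_{13}^2=1+2c_{12}c_{23}c_{13}$ and (A.5) give
$$v'\Gamma v=1-2(\Gamma_{12}+\Gamma_{23}-\Gamma_{13})=\frac{\Delta^2-1}{2c_{12}c_{23}c_{13}}. \tag{A.6}$$

*Necessity.* By (A.6), $|\Delta|\ge1$, and we must exclude $\Delta=\pm1$. In either case $\Gamma v=0$.

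If $\Delta=-1$, then $\alpha_1\alpha_2=0$. So one of $\Gamma_{11}=\Gamma_{12}-\Gamma_{13}$ and $\Gamma_{33}=\Gamma_{23}-\Gamma_{13}$ vanishes. This is impossible for a semidefinite matrix with $\Gamma_{13}>0$.

If $\Delta=1$, the $k_j$ are distinct, and $v'\Gamma v=0$ implies that
$$\sqrt{k_1}\,e_1(t)-\sqrt{k_2}\,e_2(t)+\sqrt{k_3}\,e_3(t)=0\quad\text{for all }t.$$
The left side multiplies the three nontrivial Fourier coefficients of $\beta$ by $2(\sqrt{k_1}-\sqrt{k_2})$, $2(\sqrt{k_3}-\sqrt{k_2})$ and $2(\sqrt{k_1}+\sqrt{k_3})$. None of these is zero, so $\beta$ is constant, a contradiction.

*Sufficiency.* Let $\Delta>1$. Complete the off-diagonal entries in (A.5) with the diagonal
$$(\Gamma_{12}-\Gamma_{13},\ \Gamma_{12}+\Gamma_{23},\ \Gamma_{23}-\Gamma_{13}).$$
The resulting matrix annihilates $v$. Its principal block on $\{1,3\}$ has positive diagonal and determinant $\Delta/(4c_{12}c_{23}c_{13})>0$, so the matrix is positive semidefinite. Its trace is $2(\Gamma_{12}+\Gamma_{23}-\Gamma_{13})$, which is less than one by the second equality in (A.6). Adding a positive multiple of $I$ gives a positive definite solution of (A.5). □

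**Proof of Theorem 4.1.** We first compare $CV$ with the risk, in the manner of Härdle & Marron (1985). Put $\bar h=\min(h,1)$, and let $w$ be supported in $[-R,R]$.

The bounds below hold with probability tending to one, simultaneously for all $z$, $i$ and $h\geq n^{\epsilon_0-1}$. Each is obtained by a union bound over a grid of polynomial size in $(z,1/h)$. Between grid points, counts are controlled by monotonicity, and the other quantities have Lipschitz constants polynomial in $n$.

*Step 1: the design.* Since $n\bar h\ge n^{\epsilon_0}$, Bernstein's inequality gives
$$\#\{j:|Z_j-z|\le Rh\}\le Cn\bar h,\qquad \sum_jX_jX_j'K_h(z,Z_j)\succeq cn\bar hI. \tag{A.7}$$
The vectors $X_jX_j'K_h(z,Z_j)\{\beta(Z_j)-T_h\beta(z)\}$ have mean zero and size $O(\bar h)$, and are nonzero with probability $O(\bar h)$. Their sum is therefore at most $C\bar h(n\bar h\log n)^{1/2}$ in norm. Deleting one observation affects none of these bounds. So the estimator computed from noiseless responses, with or without a deletion, is within $C(\log n/n)^{1/2}$ of $T_h\beta(z)$.

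*Step 2: the risk.* Let $H$ be the matrix taking $Y$ to the leave-one-out fitted values. Its diagonal is zero, and its rows sum to one because $X$ contains an intercept. By (A.7), its entries are $O(1/(n\bar h))$, and each row and column has $O(n\bar h)$ nonzero entries. Hence
$$\|H\|\le C,\qquad c/\bar h\le\|H\|_F^2\le C/\bar h .$$

Let $\mu_i=X_i'\beta(Z_i)$ and $V(h)=|(I-H)\mu|^2+\sigma^2\|H\|_F^2$. By Bernstein's inequality, $\sum_i\{X_i'(T_h\beta-\beta)(Z_i)\}^2$ lies between $nB(h)/2-C\log n$ and $2nB(h)+C\log n$. Together with Step 1, this gives
$$c\{nB(h)+1/\bar h\}-C\log n\le V(h)\le C\{nB(h)+1/\bar h+\log n\}.$$

*Step 3: the noise.* With $W=H'H-H-H'$,
$$CV(h)-|u|^2-V(h)=2u'(I-H)'(I-H)\mu+(u'Wu-\sigma^2\operatorname{tr}W).$$
Condition on the $(X_i,Z_i)$. The first term is sub-Gaussian with variance proxy at most $CV(h)$. By the Hanson–Wright inequality (Rudelson & Vershynin (2013)), the second exceeds $C(\|W\|_F\sqrt x+\|W\|x)$ in absolute value with probability at most $2e^{-x}$. Here $\|W\|\le C$ and $\|W\|_F^2\le CV(h)$.

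The right side is thus at most $V(h)/2+C\log n$ in absolute value, uniformly in $h$. It follows that, for all $h$ in the search range,
$$B(\hat h)+\frac1{n\min(\hat h,1)}\le C\Big\{B(h)+\frac1{n\bar h}+\frac{\log n}n\Big\}. \tag{A.8}$$

*Step 4: small bandwidths.* We claim that $B(h)\ge ch^4$ on some interval $(0,h_0]$. Suppose instead that $B(h)/h^4\to0$ along a sequence $h\to0$.

For almost every $z$, Taylor expansion shows that $h^{-2}(T_h\beta-\beta)(z)$ tends to a positive multiple of $\ddot\beta+2m^{-1}\dot m\dot\beta$. By Fatou's lemma this expression vanishes almost everywhere. Near the boundary,
$$h^{-1}(T_h\beta-\beta)(xh)\to\dot\beta(0)\,\frac{\int_{-x}^\infty vw(v)\,dv}{\int_{-x}^\infty w(v)\,dv},$$
and the ratio is positive for small $x\geq0$. By Fatou's lemma again, $\dot\beta(0)\neq0$ would imply $\liminf B(h)/h^3>0$. So $\dot\beta$ solves a homogeneous linear differential equation with initial value zero. Then $\beta$ is constant, contrary to (6).

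*Step 5: conclusion.* The function $B$ is continuous on $(0,\infty]$, is positive at $\infty$, and tends to zero as $h\to0$. If $\mathcal H$ is empty, (A.8) with $h=n^{\epsilon_0-1}$ gives $B(\hat h)\to0$, and so $\hat h\to0$.

Otherwise $\mathcal H$ is compact in $(0,\infty)$ by Step 4. Taking $h\in\mathcal H$ bounds the left side of (A.8) by $C\log n/n$. That side would be at least $cn^{-4/5}$ if $\hat h\le h_0$. Hence $\hat h>h_0$ with probability tending to one, $B(\hat h)=O_p(\log n/n)$, and $\hat h$ approaches $\mathcal H$. Uniformly in $z$ and $h\ge h_0$, the noise contributes $O_p\{(\log n/n)^{1/2}\}$ to $\hat\beta(z)$, by (A.7) and the sub-Gaussian tail bound. With Step 1, this proves the stated rate.

Finally, take the design and the $\beta$ supplied by Theorem 3.1(ii). Since $w$ is Lipschitz, so is $\beta=T_h\beta$. Thus $m$ and $m\beta$, extended by zero, have bounded variation. Their convolutions with the bounded derivative of the kernel are Lipschitz, so $\dot\beta$ is Lipschitz. The construction of regressors in Section 2, with independent Gaussian errors, now satisfies (6). □

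### A.3 Lemmas

**Lemma A.1.** *Let $(m_q)$ be sign-changing.*

*(a) There are $C^\infty$ even designs having unit fixed points in $\mathcal X$ that converge uniformly to a unit fixed point of some $T_{m_q}$.*

*(b) The even designs with index $-1$ form an open set that contains a $C^\infty$ design.*

**Proof.** Suppose that admissible measures $m^n$ converge weakly to an admissible $m$. Since the kernel is uniformly continuous on $\mathcal S\times\mathcal S$, the matrices $A(z)$ converge uniformly. Also, $T_{m^n}\beta_n$ is bounded and equicontinuous for bounded $\beta_n$, and $T_{m^n}\beta_n\to T_m\beta$ if $\beta_n\to\beta$. This has two consequences. Item 5 applies along weakly continuous paths, and unit fixed points of $T_{m^n}$ have a subsequence converging to a unit fixed point of $T_m$.

The operator $T_{m_q}$ factors through evaluation at the atoms. Its nonzero eigenvalues, with multiplicities, are those of the induced finite matrix $\tilde T_q$, so its index is the sign of $\det(I-\tilde T_q)$. Up to a fixed sign, the system in item 4 is $I-\tilde T_q$ multiplied by the block diagonal matrix of the $A(z)$. The indices at $q=\pm1/2$ are therefore opposite.

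Form even designs $m_q^n$ by spreading each atom according to a smooth, strictly positive density that converges weakly to the point mass. For large $n$, no measure on the segment from $m_{1/2}$ to $m^n_{1/2}$ has a unit fixed point, since otherwise $m_{1/2}$ would have one. The same holds at $q=-1/2$.

So $m^n_{1/2}$ and $m^n_{-1/2}$ have opposite indices, and some $m^n_{q_n}$ has a unit fixed point. Passing to a subsequence proves (a). One of $m^n_{\pm1/2}$ has index $-1$, and the same segment argument shows that the index is locally constant. This proves (b). □

For $\ell>0$ and an integer $k\ge2$ such that $w>0$ on $[0,(k+1)\ell]$, write
$$w_j=w(j\ell),\qquad \varepsilon=w_k,\qquad \tau=w_{k+1}/w_k,$$
$$a_1^\pm=\tau(w_{k-1}\pm w_{k+1})/\varepsilon,\qquad a_2^\pm=(w_k\pm w_{k+2})/\varepsilon,\qquad \eta^\pm=a_2^\pm-a_1^\pm .$$

**Lemma A.2.** *Suppose that, along a sequence of pairs $(\ell,k)$,*
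$$\begin{gathered}1/w_1,\ w_2,\ \tau,\ a_1^+,\ a_2^+\text{ are bounded},\qquad w_{2k}+w_{2k+1}+w_{2k+2}/\tau=O(\varepsilon^2),\\ \eta^+>0,\qquad\eta^-=O(\eta^+),\qquad\varepsilon/\eta^+\to0.\end{gathered} \tag{A.9}$$
*Then for some pair there is a sign-changing family at $h=1$ on $[-(k+1)\ell,(k+1)\ell]$.*

**Proof.** Let $\Lambda\ge\sup\eta^+$ be a constant, to be fixed below. Put $\rho^2=\Lambda/\eta^+$ and $s=\varepsilon\rho^2$, so that $\varepsilon\le s\to0$ and $\|D\|=\|D^{-1}\|=\rho$. Place the masses
$$D^2\text{ at }0,\qquad \tau DND\text{ at }\pm\ell,\qquad \tau I\text{ at }\pm k\ell,\qquad Q\text{ at }\pm(k+1)\ell .$$
The atom at zero makes this measure admissible. Let $b,x,y$ be the values of an odd function at $\ell,k\ell,(k+1)\ell$.

Below, $O(\cdot)$ denotes a matrix of the indicated norm, uniformly in $q$, with constants that may depend on $\Lambda$. Equation (1) at $\ell$, at $(k+1)\ell$ after division by $\tau$, and at $k\ell$ reads
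$$\varepsilon(a_1^-x+a_2^-Qy)-\varepsilon(a_1^+I+a_2^+Q)b-D(w_1I+2w_2\tau N)Db=0, \tag{A.10}$$
$$w_1(x-y)-\varepsilon D\{(a_2^+N+I)Dy-a_2^-NDb\}=O(\varepsilon^2)x+O(\varepsilon^2)y, \tag{A.11}$$
$$w_1Q(y-x)-\varepsilon D\{(a_1^+N+I)Dx-a_1^-NDb\}=O(\varepsilon^2)x+O(\varepsilon^2)y. \tag{A.12}$$
The right sides come from the atoms at $-k\ell$ and $-(k+1)\ell$.

Change variables to $e=x-y$, $\tilde y=\varepsilon Dy$ and $\tilde b=\varepsilon Db$. Multiplying (A.10) by $\varepsilon D^{-1}$ and (A.11) by $D^{-1}$ gives
$$\{w_1I+2w_2\tau N+O(s)\}\tilde b=O(s)\tilde y+O(s\rho)e,$$
$$\{a_2^+N+I+O(s)\}\tilde y-a_2^-N\tilde b=w_1D^{-1}e+O(s\rho)e .$$
For small $s$, the block multiplying $(\tilde b,\tilde y)$ has a bounded inverse for every $q$. In particular, its determinant has constant sign in $q$. Solving,
$$\tilde y=w_1(a_2^+N+I)^{-1}D^{-1}e+O(s\rho)e,\qquad \tilde b=O(s\rho)e .$$
It follows that $\varepsilon^2y=\varepsilon D^{-1}\tilde y=O(s)e$.

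Now subtract (A.12) from (A.11) to obtain
$$w_1(I+Q)e-\eta^+DN\tilde y+\eta^-DN\tilde b=O(s)e .$$
Since $\eta^\pm\rho^2=O(1)$, the Schur complement acting on $e$ is
$$w_1(Q+D\Phi D^{-1})+O(s),\qquad \Phi=I-\eta^+N(a_2^+N+I)^{-1}.$$
The entries $\phi_0,\phi_1$ of $\Phi$ are bounded independently of $\Lambda$, while
$$\phi_1\rho^2=-\frac{\Lambda}{2(1+a_2^+/2)(1+3a_2^+/2)} .$$

Fix $\Lambda$ so large that, along the whole sequence, (A.1) is at least $1$ at $q=1/2$ and at most $-1$ at $q=-1/2$. The entries of $D\Phi D^{-1}$ are bounded, so the $O(s)$ term eventually leaves these signs unchanged. Our changes of variables and row operations did not involve $q$. The family is therefore sign-changing. □

**Lemma A.3.** *Let $w$ be as in Theorem 3.1(ii). Then either (A.9) holds along some sequence, or $w>0$ everywhere and (4) holds.*

**Proof.** Suppose first that $w$ is positive exactly on $(-R,R)$. This includes log-concave kernels with bounded support. For fixed $k$, let $\ell\uparrow R/(k+1)$. Eventually $w_j=0$ for all $j\ge k+2$, while $w_{k+1}\to0$ and $w_k\to w\{kR/(k+1)\}>0$. Thus $\tau\to0$, $a_1^\pm\to0$ and $a_2^\pm=1$. Letting $k\to\infty$ along a diagonal sequence gives $\varepsilon\to0$, $w_1\to1$ and $\eta^\pm\to1$. This proves (A.9).

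Now let $w$ be log-concave and positive everywhere. Fix $\ell$ with $w_1\le1/2$. The ratios $t_j=w_{j+1}/w_j$ are nonincreasing and at most $1/2$, and $w_{i+j}\le w_iw_j$. Put $\theta_k=1-t_k/t_{k-1}\in[0,1)$. Then
$$a_1^\pm=1-\theta_k\pm t_k^2,\qquad a_2^\pm=1\pm t_k^2(1-\theta_{k+1}),\qquad \eta^\pm=\theta_k\mp t_k^2\theta_{k+1}.$$
The first line of (A.9) therefore holds along any sequence of $k$.

Suppose that $\theta_k/w_k$ is unbounded. Start at an index where it is large, and increase $k$ for as long as $\theta_{k+1}>2\theta_k$. This process stops because $\theta_k<1$, and it only increases $\theta_k/w_k$. At the final index, $\theta_k/2\le\eta^\pm\le3\theta_k/2$. The indices obtained in this way satisfy (A.9).

Suppose instead that $\theta_k=O(w_k)$. Then $\sum_k\theta_k<\infty$, so $t_k\downarrow t_\infty=e^{-a\ell}$ for some $a\in(0,\infty)$, and
$$\log(t_k/t_\infty)=-\sum_{j>k}\log(1-\theta_j)=O(w_k).$$
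These terms are summable, so $w_k=O(e^{-ak\ell})$. By convexity of $\psi$, for almost all $v\ge(k+1)\ell$,
$$0\le a-\dot\psi(v)\le\ell^{-1}\log(t_k/t_\infty)=O(e^{-ak\ell}).$$
This is (4). □
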